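# FMplex Always Finds a Global Conflict: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FMplex method of Nalbach, Promies, Ábrahám and Kobialka decides conjunctions of *linear real arithmetic* constraints by a depth-first search over variable eliminations. Its main theorem states that on unsatisfiable input the search always meets a *global conflict*, a contradiction derived with non-negative multipliers. We prove this by one short induction, which covers the basic algorithm and its pruned variant together. The proof needs neither minimal unsatisfiable subsets nor Farkas' Lemma, and it yields the latter as a corollary.

## 1 Introduction

Solvers for *linear real arithmetic* have to decide whether a system $A\boldsymbol x\le \boldsymbol b$ has a solution, and to justify a negative answer. *Fourier-Motzkin elimination* does so by adding inequalities, but it may build doubly exponentially many of them. *FMplex* [1] gets by with singly exponentially many, because it branches on which bound on the eliminated variable is the tightest. The price is that it also subtracts inequalities. A contradiction may therefore refute only the current branch, and it is not evident that the search ever meets one that refutes the input.

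That it always does is the main theorem on FMplex, stated for the basic algorithm in [1, Theorem 6] and for a pruned variant in [1, Theorem 10]. The full proofs appear in the journal version [2, Theorems 4.2 and 4.8]. They follow a minimal unsatisfiable subset of the input through the search tree and then determine the signs of the resulting multipliers.

We argue instead from the branches that fail: a negative multiplier on the chosen bound shows that this bound is redundant, and the bounds on one side of a variable cannot all be dropped as redundant. This gives:

- A single proof of both theorems, valid for every choice of variables, bound types and branch orders.
- A proof from first principles, which uses no lemma of [1, 2] and no result on linear programming.

Section 2 fixes notation and Section 3 describes the elimination step. Section 4 states the algorithm and proves the theorem. We compare with earlier proofs in Section 5 and conclude in Section 6.

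## 2 Preliminaries

**Rows.** We represent a constraint $\sum_j a_{k,j}x_j\le b_k$ with rational coefficients by the affine function
$$s_k=b_k-\sum_{j=1}^n a_{k,j}x_j,$$
so that it reads $s_k\ge 0$. A *system* is a finite family $S=(s_k)_{k\in R}$ of such *rows*. Different indices may carry equal rows. A *conflict* is a row that is a negative constant.

**Bounds.** Row $k$ is a *lower bound* on $x_j$ if $a_{k,j}<0$ and an *upper bound* if $a_{k,j}>0$. We write $I_j^-$, $I_j^+$ and $I_j^0$ for the indices of the lower bounds, the upper bounds and the remaining rows. The variable $x_j$ *occurs* in $S$ if it has a bound.

**Cones.** For $K\subseteq R$ let
$$\operatorname{cone}_S(K)=\Big\{c+\sum_{k\in K}\mu_k s_k \;\Big|\; c,\mu_k\in\mathbb Q_{\ge0}\Big\}.$$
If $s_i\in\operatorname{cone}_S(K)$, then $\operatorname{cone}_S(K\cup\{i\})=\operatorname{cone}_S(K)$.

## 3 Restricted Projections as Substitutions

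The following is [1, Definition 3] in our notation.

**Definition 1 (Restricted Projection).** Let $S=(s_k)_{k\in R}$ be a system.

- Suppose that $x_j$ has both lower and upper bounds, and let $i$ be one of them. Let $\sigma$ be the substitution that replaces $x_j$ by the term obtained from solving $s_i=0$ for $x_j$. Then $P_{j,i}(S)$ has the rows
$$s'_k=\lambda_k\,\sigma(s_k)=\lambda_k\Big(s_k-\frac{a_{k,j}}{a_{i,j}}\,s_i\Big),\qquad k\in R\setminus\{i\},\tag{1}$$
where $\lambda_k=1/|a_{k,j}|$ if $a_{k,j}\neq0$, and $\lambda_k=1$ otherwise.
- If $x_j$ lacks lower bounds or lacks upper bounds, then $P_{j,\bot}(S)$ has the rows $s_k$ with $k\in I_j^0$.

The map $\sigma$ is linear on affine functions, fixes constants and sends $s_i$ to $0$. All factors $\lambda_k$ are positive.

**Lemma 1.** *If a restricted projection of $S$ is satisfiable, then so is $S$.*

*Proof.* Take a solution of the projection, whose rows do not depend on $x_j$. For $P_{j,i}(S)$, change $x_j$ so that $s_i=0$. Then $s_k=s'_k/\lambda_k\ge0$ for all $k\ne i$. For $P_{j,\bot}(S)$, all bounds on $x_j$ lie on the same side, so a sufficiently large or sufficiently small value of $x_j$ satisfies them. ∎

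**Multipliers.** Let $r$ be a row obtained from $S$ by zero or more restricted projections. Unfolding Definition 1 along these steps expresses it as $r=\sum_{k\in R}f_ks_k$. We call the $f_k$ the *multipliers of $r$ with respect to $S$*. They form a row of the product of the projection matrices of [1], so they are determined by the derivation even if the $s_k$ are linearly dependent.

Suppose that the first step leads to $S'$, and that $r$ has multipliers $g_k$ with respect to $S'$. If $S'=P_{j,\bot}(S)$, then $f$ is $g$ padded with zeros. If $S'=P_{j,i}(S)$, then (1) gives
$$f_k=\lambda_k g_k\qquad\text{for all }k\in R\setminus\{i\}.\tag{2}$$
Thus only the sign of $f_i$ cannot be read off directly from $g$.

## 4 Completeness of the FMplex Search

Fix an input system $\widehat S$. A conflict is *global* if its multipliers with respect to $\widehat S$ are all non-negative, and *local* otherwise. The search starts with the call FMplex$(\widehat S,\emptyset)$. The set $I$ of *ignored* indices is passed by value.

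> **FMplex$(S,I)$**
>
> 1. If all rows of $S$ are non-negative constants, return SAT.
> 2. If $S$ contains a global conflict, return UNSAT.
> 3. If no variable occurs in $S$, return PARTIAL-UNSAT.
> 4. Choose a variable $x_j$ that occurs in $S$.
> 5. If $I_j^-=\emptyset$ or $I_j^+=\emptyset$, return FMplex$(P_{j,\bot}(S),I)$.
> 6. Choose $V\in\{I_j^-,I_j^+\}$. For each $i\in V$, in any order:
>    - (a) *(Pruned variant only.)* If $i\in I$, skip this iteration.
>    - (b) If FMplex$(P_{j,i}(S),I)$ returns SAT or UNSAT, return the same answer.
>    - (c) Set $I:=I\cup\{i\}$.
> 7. Return PARTIAL-UNSAT.

With step (a), this is Algorithm 1b of [1]. Without it, this is Algorithm 1a, where $I$ has no effect on the run and is recorded only for the proof. Our presentation differs from [1] in three inessential ways.

- We omit the assignment and the set of input rows that accompany SAT and UNSAT.
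- Rows keep their input indices, whereas [1] renumbers them and recovers the indices through a map $\mathcal B_{\mathcal N,F}$. The two agree: by induction on (1), the multipliers of row $k$ with respect to $\widehat S$ are positive at $k$ and otherwise supported on the set $\mathcal N$ of bounds chosen on the path from the root.
- Lines 3 and 4 exclude eliminating a variable that does not occur. Such a step would only repeat the current call, and termination presupposes that this is not done forever.

Every recursive call has fewer rows than its parent, so the search terminates.

**Theorem 1** ([1, Theorems 6 and 10]). *For both variants and all choices made during the run, the initial call terminates with a global conflict (returns UNSAT) if and only if $\widehat S$ is unsatisfiable. Otherwise it returns SAT.*

Call a set $I$ *dispensable* in $S=(s_k)_{k\in R}$ if every row of $S$ lies in $\operatorname{cone}_S(R\setminus I)$. The following lemma carries the whole argument.

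**Lemma 2.** *Suppose that a call FMplex$(S,I)$ returns PARTIAL-UNSAT and that $I$ is dispensable in $S$. Then some system in its recursion tree contains a conflict whose multipliers with respect to $S$ are non-negative and vanish on $I$.*

*Proof.* We use induction on the number of rows. All child calls also return PARTIAL-UNSAT. We distinguish the line in which the call returns.

*Line 3.* All rows are constants, and one of them is negative. It lies in $\operatorname{cone}_S(R\setminus I)$, so some row outside $I$ is negative. That row is the required conflict.

*Line 5.* The non-zero coefficients of $x_j$ all have the same sign and cannot cancel. Hence, when a row without $x_j$ is written as an element of $\operatorname{cone}_S(R\setminus I)$, only rows without $x_j$ are used. So $I$ is dispensable in $P_{j,\bot}(S)$, and the conflict given by induction has the required multipliers.

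*Line 7.* Before the loop, the ignored set is dispensable in $S$. After the loop it is not: it contains $V\neq\emptyset$, and a lower (upper) bound on $x_j$ does not lie in the cone of rows that are not lower (upper) bounds on $x_j$. So some iteration $i$ starts with an ignored set $J\supseteq I$ such that
$$J\text{ is dispensable in }S,\qquad J\cup\{i\}\text{ is not.}\tag{3}$$
In particular $i\notin J$, so both variants call FMplex$(S',J)$ with $S'=P_{j,i}(S)$.

Put $K=R\setminus(J\cup\{i\})$. The substitution $\sigma$ is linear, fixes constants, sends $s_i$ to $0$, and sends every other $s_k$ to a positive multiple of $s'_k$. It therefore maps $\operatorname{cone}_S(R\setminus J)$ into $\operatorname{cone}_{S'}(K)$, which shows that $J$ is dispensable in $S'$. By induction and (2), the recursion tree contains a conflict $r$ whose multipliers with respect to $S$ have the form
$$r=f_is_i+\sum_{k\in K}f_ks_k,\qquad f_k\ge0\ \text{ for all }k\in K.$$
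If $f_i$ were negative, then, since $r$ is a negative constant,
$$s_i=\frac1{|f_i|}\Big(|r|+\sum_{k\in K}f_ks_k\Big)\in\operatorname{cone}_S(K).$$
This would give $\operatorname{cone}_S(K)=\operatorname{cone}_S(R\setminus J)$, contrary to (3). Hence $f_i\ge0$. The multipliers of $r$ are thus non-negative and vanish on $J\supseteq I$. ∎

*Proof of Theorem 1.* The empty set is dispensable in $\widehat S$. If the initial call returned PARTIAL-UNSAT, then by Lemma 2 some call would contain a global conflict. That call would return UNSAT in line 2, and this answer would be passed up to the root, a contradiction.

So the result is SAT or UNSAT. If it is SAT, then $\widehat S$ is satisfiable by repeated use of Lemma 1. If it is UNSAT, then a non-negative combination of the rows of $\widehat S$ is a negative constant, so $\widehat S$ is unsatisfiable. ∎

**Example 1.** Consider the rows
$$s_1=x_1+1,\qquad s_2=x_1-x_2,\qquad s_3=x_2-1,\qquad s_4=-x_1.$$
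We branch on the lower bounds $1$ and $2$ on $x_1$. Choosing row $1$ and then the lower bound $3$ on $x_2$ gives the local conflict $-s_1+s_2+s_3=-2$. Rearranged, this says $s_1=2+s_2+s_3$, so $\{1\}$ is dispensable.

The set $\{1,2\}$ contains all lower bounds on $x_1$ and cannot be dispensable. Hence (3) holds for $i=2$. Indeed, choosing rows $2$ and $3$ gives the global conflict $s_2+s_3+s_4=-1$.

The multipliers of a global conflict give the non-trivial direction of Farkas' Lemma.

**Corollary 1.** *If a rational system $A\boldsymbol x\le\boldsymbol b$ is unsatisfiable, then there is a rational row vector $\boldsymbol f\ge0$ with $\boldsymbol fA=0$ and $\boldsymbol f\boldsymbol b<0$.* ∎

## 5 Relation to Other Proofs

### 5.1 The Original Proof

The proof sketched in [1] and carried out in [2] is the only earlier proof of Theorem 1 known to us. It fixes a minimal unsatisfiable subset of the input and constructs a path in the search tree that ends in a conflict built from this subset. A second argument derives from minimality that the conflict is global. The proof is then modified for the pruned variant. That satisfiable inputs yield SAT is deduced separately, from the quantifier elimination theorem [1, Theorem 3].

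In Lemma 2, the choice (3) both selects the branch and forces the sign of the one multiplier in doubt. No unsatisfiable subset has to be chosen or tracked, and the induction never refers to satisfiability. Pruning needs no further argument, because the ignored set is the very object of the invariant. In particular, the proof does not presuppose that pruning leaves a call with a branch to explore. The satisfiable case follows as well, since PARTIAL-UNSAT is excluded for every input.

### 5.2 Virtual Substitution

Reading a restricted projection as a substitution is not new. It is the viewpoint of Loos and Weispfenning [3], and the connection with FMplex is pointed out in [1, Section 5.2].

### 5.3 Inductive Proofs of Farkas' Lemma

The alternative between making a constraint tight and discarding it is classical. It underlies Bartl's inductive proof of Farkas' Lemma [4], formalized by Dvorak and Kolmogorov [5]. Setting aside constraints that a tableau row shows to be redundant is familiar from finite pivot rules, such as Bland's recursive rule [6] and Edmonds' RAH algorithm [7]. Avis and Kaluzny [8] also derive Farkas' Lemma from the termination of a pivot algorithm.

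Our treatment of the case $f_i<0$ is an instance of these ideas. Those arguments, however, select constraints by their own rules, whereas Theorem 1 concerns a given search tree with arbitrary branching choices. What we add is the observation that dispensability passes to restricted projections and must break down within each loop of FMplex.

## 6 Conclusion

We proved that FMplex, with or without ignoring previously tried bounds, always ends with a solution or a global conflict. Until a branch yields a conflict with non-negative multipliers, each failed bound is redundant, and this cannot continue through all the bounds on one side of a variable. As in [1], the theorem does not extend to the backjumping variant (Algorithm 1c), which can stop without a global conflict [1, Example 4].
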